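# STABILIZATION BY SMALL PERTURBATIONS: A DIMENSION-FREE THEOREM OF THE ALTERNATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a complex square matrix of operator norm at most one, and let $\Omega$ be a closed subset of the plane, such as a half-plane or a point. We determine, uniformly in the dimension, when $X$ is close to a matrix with all its eigenvalues in $\Omega$. For every $\epsilon>0$ there is a $\delta>0$, depending on $\epsilon$ alone, with the following property. Either a complex perturbation of norm at most $\epsilon$ moves the whole spectrum into $\Omega$, or a single subharmonic spectral function certifies that no perturbation of norm at most $\delta$ does so. Nothing is assumed about Jordan structure, conditioning or the distribution of the eigenvalues. The number $\delta$ is obtained by compactness and is not explicit. We deduce a convex test on eigenvalues and pseudospectra which, in the same $\epsilon$–$\delta$ sense, is necessary and sufficient for normal matrices, and for all matrices after a small regularization. We conclude with a dual description of how far a small perturbation can lower the spectral abscissa.

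## 1. Introduction

We write $\mathbf M^n$ for the $n\times n$ complex matrices, $\lambda_1(X),\dots,\lambda_n(X)$ for the eigenvalues of $X$, and $\alpha(X)=\max_i\operatorname{Re}\lambda_i(X)$ for its spectral abscissa. The symbol $\|\cdot\|$ denotes the operator norm, and $X$ is a *contraction* if $\|X\|\le1$. For a nonempty closed set $\Omega\subseteq\mathbf C$, put

$$d(X,\Omega)=\min\{\|E\|:\ E\in\mathbf M^n,\ \operatorname{spec}(X+E)\subseteq\Omega\}.$$

A half-plane gives the distance to semistability, and $\Omega=\{0\}$ gives the distance to the nilpotent matrices.

How far a perturbation can push the spectrum outward is described by the pseudospectrum

$$\Lambda_\delta(X)=\bigcup_{\|E\|\le\delta}\operatorname{spec}(X+E);$$

see [BLO03]. Stabilization is the inward problem, in which all the eigenvalues must be controlled at once. Here first-order analysis can mislead. For example, let $X_n$ be diagonal, with distinct entries that fill an ellipse uniformly as $n\to\infty$. To first order, a perturbation of norm $\epsilon$ lowers $\alpha$ by at most $\epsilon$. Yet perturbations of norm tending to zero lower $\alpha$ all the way to the right-hand focus, and no further (Corollary 7.2).

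Our starting point is the work of Burke and Overton [BO01], continued in [GO14, BE15]. Their subgradients give local lower bounds for spectral functions in a fixed dimension. They showed that regular subgradients are polynomials in $X^*$, and that the only one for $\alpha$ at $X=0$ is $I/n$, corresponding to the bound $\alpha(X)\ge\operatorname{Re}\operatorname{tr}X/n$. We ask which bounds govern neighborhoods whose size does not shrink with $n$. Theorem 6.1 shows that the spectral functions $\sum_i\varphi(\lambda_i(X))$, with $\varphi$ subharmonic near the pseudospectrum, account for every obstruction, up to a dimension-free change of radius.

On infinite-dimensional Hilbert space, the closure of the nilpotents was determined by Apostol, Foiaş and Voiculescu [AFV74]. Herrero [Her86] showed that for matrices the trace creates further obstructions. See [Sko14] for normal elements of $C^*$-algebras, [Kah75, Pre26] for Hermitian matrices, and [NP26] for matrix nearness problems in general. To our knowledge, no necessary and sufficient condition uniform in $n$ has been given for arbitrary matrices, even when $\Omega=\{0\}$. Śniady [Śni02] proved that small perturbations can spread the eigenvalue distribution out to the Brown measure [Bro86]. A statement about distributions does not bound $\alpha$ from above, since a single stray eigenvalue determines $\alpha$.

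We borrow regularized determinants from [Bro86, Śni02], analytic eigenvector fields and shift models from the approximation theory around [AFV74], and rank-one pole assignment from control theory [Won67].

We close with notation. Singular values are ordered $s_1\le s_2\le\cdots$, and $N(A,s)$ is the number of singular values of $A$ not exceeding $s$. The closed $\rho$-neighborhood of a set $S$ is $S^{(\rho)}$, and

$$\varphi^\rho(\zeta)=\max_{|z-\zeta|\le\rho}\varphi(z),\qquad U^\mu(\zeta)=\int\log|\zeta-z|\,d\mu(z).$$

By changing the diagonal of a Schur form, we can move the eigenvalues independently through distances at most $\rho$, using a perturbation of norm at most $\rho$. We call this *displacement*. Standard potential theory (compactness of subharmonic functions in $L^1_{\rm loc}$, Hartogs' lemma, the two-constants theorem) is taken from [Hör94, Ran95].

## 2. A Variational Regularization

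Let $X$ be a contraction and $0<t\le1$. Call $Z$ a *$t$-regularization* of $X$ if $\|Z-X\|\le t$ and

$$\|(\zeta-B)^{-1}\|\le\frac{50}{t\,\operatorname{dist}(\zeta,\operatorname{spec}B)},\qquad|\zeta|\le3, \tag{2.1}$$

whenever $B$ is a diagonal block of a block triangular form of $Z$ in an orthonormal basis. The case $B=Z$ is included. A normal contraction is its own $t$-regularization.

**Theorem 2.1.** *Every contraction has a $t$-regularization.*

*Proof.* Let $\mathfrak m$ be normalized area on $|\zeta|\le8$, and set $\Phi(Y)=\int\log|\det(\zeta-Y)|\,d\mathfrak m$. This spectral function is continuous and grows at most logarithmically. Choose $E$ to maximize $\Phi(X+E)-\|E\|_F^2/t^2$, and put $Z=X+E$.

Split off the leading singular triple, $E=E_0+s\,uv^*$. The function $z\mapsto\Phi(X+E_0+zuv^*)$ is subharmonic. It is at most $\log^+|z|+O(1)$, because the determinant is affine in $z$. Its maximum $M(\rho)$ on $|z|=\rho$ is therefore convex in $\log\rho$ with slope at most one. Optimality gives

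$$\frac{3s^2}{4t^2}\le M(s)-M(s/2)\le\log2,$$

so $\|E\|=s\le t$.

Now let $u,v$ be any unit vectors, and put $f(\zeta)=v^*(\zeta-Z)^{-1}u$. Comparing $E$ with $E+zuv^*$ and averaging over $\arg z$ gives $\int\log^+|zf|\,d\mathfrak m\le|z|^2/t^2$. Taking $|z|=e/y$ yields $\mathfrak m\{|f|>y\}\le e^2/(ty)^2$. Hence

$$\int_D|f|\,d\mathfrak m\le 2e\sqrt{\mathfrak m(D)}/t$$

for every disc $D$. If $u,v$ lie in the subspace belonging to $B$, then $f=v^*(\zeta-B)^{-1}u$. The mean value inequality on the disc with center $\zeta$ and radius $\operatorname{dist}(\zeta,\operatorname{spec}B)\le5$ gives (2.1), with constant $16e<50$. QED

For comparison, Gaussian regularization [BKMS21] bounds the eigenvector condition number by $4n^{3/2}(1+1/t)$. The bound (2.1) concerns a weaker quantity, but does not involve $n$.

We record two consequences. Let $d_1(\zeta)\le d_2(\zeta)\le\cdots$ be the distances from $\zeta$ to the eigenvalues of $Z$. Restricting $Z$ to an invariant subspace that omits the $j-1$ nearest eigenvalues gives

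$$s_j(\zeta-Z)\ge t\,d_j(\zeta)/50,\qquad|\zeta|\le3. \tag{2.2}$$

If all the eigenvalues of a block $B$ lie within $\rho\le1/2$ of one of them, $z$, then the Cauchy integral over $|\zeta-z|=2\rho$ gives

$$\|B-z\|\le200\rho/t. \tag{2.3}$$

## 3. Certificates and Sequences of Matrices

A continuous function $\varphi:\mathbf C\to\mathbf R$ is *$\delta$-admissible* for $(X,\Omega)$ if it is subharmonic near $\Lambda_\delta(X)$ and nonnegative on $\Omega\cap\Lambda_\delta(X)$. It is a *$\delta$-certificate* if, in addition,

$$\sum_i\varphi(\lambda_i(X+E))<0\quad\text{whenever }\|E\|\le\delta.$$

A $\delta$-certificate proves that $d(X,\Omega)>\delta$.

We say that $(X,\Omega)$ satisfies $(H_\delta)$ if there are an integer $\ell\ge1$, a random matrix $Y$ with $\|Y-X\otimes I_\ell\|\le\delta$, and a compactly supported positive measure $\nu$ on $\Omega$, such that

$$\ell^{-1}\,\mathbf E\log|\det(\zeta-Y)|\ge U^\nu(\zeta),\quad\text{with equality off }\Lambda_\delta(X). \tag{3.1}$$

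**Lemma 3.1.** *Condition $(H_\delta)$ holds if there is no $\delta$-certificate. It also holds if $d(X\otimes I_\ell,\Omega)\le\delta$ for some $\ell$.*

*Proof.* The second statement is immediate. For the first, note that $\Omega$ meets $\Lambda_\delta(X)$, since otherwise $-1$ is a certificate.

Consider the measures $\mu-\nu$, where $\mu$ is the expected eigenvalue counting measure of a random matrix within $\delta$ of $X$, and $\nu\ge0$ has mass $n$ and is carried by $\Omega\cap\Lambda_\delta(X)$. They form a weak-$*$ compact convex set. Suppose none of them is nonnegative on the whole cone of continuous functions subharmonic near $\Lambda_\delta(X)$. Separation then gives a function in that cone on which all of them are negative. Subtracting its minimum on $\Omega\cap\Lambda_\delta(X)$ produces a certificate.

So some $\mu-\nu$ is nonnegative on the cone. To get (3.1), apply it to truncations of $\log|\zeta-\cdot|$, and to $\pm\log|\zeta-\cdot|$ when $\zeta\notin\Lambda_\delta(X)$. QED

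Most of the paper is devoted to the following statement.

**Proposition 3.2.** *Let $X_k$ be contractions of arbitrary sizes. If $(X_k,\Omega_k)$ satisfies $(H_{\delta_k})$ and $\delta_k\to0$, then $d(X_k,\Omega_k)\to0$.*

It suffices to prove convergence along each free ultrafilter. We fix one, and all limits, the symbols $o$ and $O$, and the word "eventually" refer to it. The index $k$ is usually suppressed.

Let $\Omega=\{\zeta:\operatorname{dist}(\zeta,\Omega_k)\to0\}$, and let $x$ be the operator induced by $(X_k)$ on the ultraproduct Hilbert space. Its spectrum and essential spectrum are

$$\Lambda=\{\zeta:s_1(\zeta-X_k)\to0\},\qquad\Lambda_e=\{\zeta:s_j(\zeta-X_k)\to0\text{ for every }j\},$$

where $s_j=\infty$ if $j$ exceeds the dimension. On $\Lambda_e$ the kernel of $\zeta-x$ is infinite-dimensional. Off $\Lambda_e$ the operator $\zeta-x$ is Fredholm of index zero. Fix a countable dense set $D\subseteq\Lambda_e$.

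By the analytic Fredholm theorem, a component of $\mathbf C\setminus\Lambda_e$ either meets $\Lambda$ in a discrete set or is contained in $\Lambda$. In the second case we call it *filled*.

A filled component carries a meromorphic vector function $\chi\not\equiv0$ with $x\chi(\zeta)=\zeta\chi(\zeta)$. To see this, take a point where the nullity of $\zeta-x$ has its least value $d$, and border $\zeta-x$ by $d$ rows and columns to make it invertible there. The inverse is meromorphic on the component. Its $d\times d$ corner has the same nullity as $\zeta-x$, so it vanishes, and the columns above it are eigenvectors.

We next choose finite-dimensional $x$-invariant subspaces $F_1\subseteq F_2\subseteq\cdots$ and bounded functionals $v_r$. Having chosen $F_r$, take $v_r$ vanishing on $F_r$, with $v_r(\chi)\not\equiv0$ on every filled component. This is possible because the values of $\chi$ on each of these countably many components span an infinite-dimensional space. By a diagonal enumeration, arrange that $F=\bigcup F_r$ contains:

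- an infinite-dimensional subspace of $\ker(z-x)$, for each $z\in D$;
- for each $r$, the finite values of $\chi/v_r(\chi)$ at rational points, and the coefficients of all its principal parts.

The coefficients of one principal part span an $x$-invariant subspace on which $v_r$ vanishes.

Choose $t=t_k\to0$, a reciprocal integer, so slowly that each of the following holds eventually:

- $\delta_k\le t$;
- for each fixed $z\in D$, $N(z-X_k,t)\ge t^{-6}$;
- for each fixed $r$, there is an isometry $\iota$ from $F_r$ into the space of $X_k$ with $\|X_k\iota-\iota x\|\le t$.

Then let $r_k\to\infty$ so slowly that such an isometry exists for $F_{r_k}$ and $\dim F_{r_k}\le1/t$. Identify $F_{r_k}$ with its image. Make $X_k$ agree with $x$ on this subspace, and replace the complementary diagonal block by a $t$-regularization $Z'$. The result is

$$Z=\begin{bmatrix}x|F_{r_k}&*\\0&Z'\end{bmatrix},\qquad\|Z-X_k\|\le2t. \tag{3.2}$$

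The eigenvalues of $Z$ lie within $o(1)$ of $\Lambda$.

## 4. The Scales of the Spectrum

Different regions may hold numbers of eigenvalues of very different orders. We therefore need a consequence of $(H_\delta)$ whose error is small relative to the *local* number of eigenvalues.

**Lemma 4.1.** *Let $V\subseteq\{|\zeta|<3\}$ be open, with every component meeting $\mathbf C\setminus\Lambda$. Let $m\ge t^{-4}$ be at least the number of eigenvalues of $Z$ in $V$. Let $\mu$ be the limit on $V$ of their counting measure divided by $m$.*

*(a) For compact $K\subset V$, $\int_KN(\zeta-Z,24t)\,dA=o(m)$.*

*(b) There are $w\in L^1_{\rm loc}(V)$ and a positive measure $\nu$ on $\Omega\cap V$ such that*

$$w\ge0,\qquad w=0\text{ off }\Lambda,\qquad\Delta w=2\pi(\mu-\nu).$$

*Proof.* (a) Put $g(\zeta)=\sum\log(10/|\zeta-\lambda|)$, summed over the eigenvalues of $Z'$ in $V$. For each $r$, the function

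$$f=\log\|{\textstyle\bigwedge^r}(\zeta-Z')^{-1}\|-g$$

is subharmonic on $V$. By (2.2), $f\le r\log(1/t)+Cr$ on compact subsets of $V$. On compact subsets of $V\setminus\Lambda$ we have $f\le Cr$. The two-constants theorem gives

$$f\le(1-\omega)r\log(1/t)+Cr\quad\text{on }K,$$

with $\omega>0$ and $C$ independent of $r$ and $k$. At a given $\zeta\in K$, take $r=N(\zeta-Z',24t)$. Then $r(\omega\log(1/t)-C')\le g(\zeta)$. Since $\int_Kg=O(m)$, this proves (a) for $Z'$. Passing to $Z$ adds at most $1/t$ to $N$, by interlacing.

(b) Put $s=12t$. For a matrix $A$ of order $n$, define

$$u(A)=\sum_j\log\max(s_j(A),s)=\max_r\log\big(s^{n-r}\|{\textstyle\bigwedge^r}A\|\big).$$

This function is plurisubharmonic. By Mirsky's inequality it is Lipschitz with constant $1/s$ in the trace norm.

With $N=N(\zeta-Z',s)$, (2.2) gives on $K$

$$0\le u(\zeta-Z')-\log|\det(\zeta-Z')|\le CN+N^{1/2}\Big(\sum_{\lambda\in V}\log^2\frac{600}{|\zeta-\lambda|}\Big)^{1/2}.$$

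By (a) and the Cauchy–Schwarz inequality, the right side has integral $o(m)$. Interlacing gives $u(\zeta-Z)\le u(\zeta-Z')+O(1/t)$, so the corresponding difference for $Z$ also has integral $o(m)$. Hence, in the sense of distributions on $V$,

$$m^{-1}\Delta u(\zeta-Z)\to2\pi\mu. \tag{4.1}$$

We claim that $(\ell m)^{-1}\Delta u(\zeta-Y)$ has the same limit, uniformly over the matrices $Y$ in $(H_{\delta_k})$. All the estimates below scale by $\ell$, so we write them for $\ell=1$.

Put $E=Y-Z$, so that $\|E\|\le3t$, and now let $N(\zeta)=N(\zeta-Z,2s)$. For fixed $\zeta$, raise the singular values of $\zeta-Z$ that are below $2s$ to $2s$, obtaining $A_0$. For $|z|<4$, the function $u(A_0-zE)=\log|\det(A_0-zE)|$ is harmonic. It differs from $u(\zeta-Z-zE)$ by at most $2N(\zeta)$.

Mollify $u(\zeta-Z-zE)$ radially in $z$, at radius one. For $|z|<3$ the result $Q(\zeta,z)$ is plurisubharmonic, and

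$$|Q-u(\zeta-Z-zE)|\le4N,\qquad Q_{z\bar z}\le CN.$$

An arbitrarily fine mollification in $\zeta$, applied also to $N$, lets us assume that $Q$ is smooth. For a real test function $\psi$ on $V$, set $M(z)=\int\psi^2Q_{\zeta\bar\zeta}\,dA$. Integrating by parts and using $|Q_{z\bar\zeta}|^2\le Q_{z\bar z}Q_{\zeta\bar\zeta}$, we get

$$|\partial_zM|\le CM^{1/2}\Big(\int_{\operatorname{supp}\psi}N\,dA\Big)^{1/2}.$$

Thus $\sqrt{M(1)}-\sqrt{M(0)}=o(\sqrt m)$. The functions $\psi^2$ span the test functions, so the claim follows from (4.1) and (a).

Finally, put

$$w_k=m^{-1}\big(\ell^{-1}\mathbf E\,u(\zeta-Y)-U^{\nu_k}\big).$$

By (3.1), $w_k\ge0$, and $w_k$ eventually vanishes on each compact set off $\Lambda$. Also $\Delta w_k=2\pi(\mu_k-\nu_k/m)$, where $\mu_k\ge0$ and $\mu_k\to\mu$ on $V$.

Let $V'\Subset V$ be a domain containing a closed disc off $\Lambda$. On $V'$ the functions $U^{\mu_k|V'}-w_k$ are subharmonic and bounded above. On that disc they are bounded in $L^1$. Hence they converge in $L^1_{\rm loc}(V')$, and so do the $w_k$. The limit has the stated properties. QED

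If $V$ meets $\Lambda_e$, then $Z$ eventually has more than $t^{-4}$ eigenvalues in $V$. Otherwise we could apply (a) with $m=t^{-4}$. But $N(\zeta-Z,4t)\ge t^{-6}$ on the disc of radius $t$ about a point of $D\cap V$, a contradiction.

Fix $0<\epsilon<1/10$. We now sort the eigenvalues into *levels*. Start with $V_1=\{|\zeta|<3\}$ and $S_0=\emptyset$. As long as $V_j$ meets $\Lambda_e$, define the following.

- $m_j\ge t^{-4}$ is the number of eigenvalues in $V_j$.
- $\mu_j$ is their limiting probability distribution, carried by $\overline V_j\cap\Lambda$.
- $S_j=S_{j-1}\cup\operatorname{supp}\mu_j$.
- $V_{j+1}$ is the union of those components of $V_1\setminus S_j^{(\epsilon)}$ that meet $\mathbf C\setminus\Lambda$.

Then $V_{j+1}\subseteq V_j$ and $m_{j+1}=o(m_j)$. The supports of the $\mu_j$ are $\epsilon$-separated, so the process stops after finitely many steps, say $L\ge0$. The eigenvalues in $P_j=V_j\setminus V_{j+1}$ form level $j$.

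Of the eigenvalues in $V_{L+1}$, we add those in $S_L^{(2\epsilon)}$ to level $L$. The others approach isolated points of $\Lambda$, and such points belong to $\Omega$. Indeed, a small circle about one of them eventually encloses eigenvalues of $X_k$, by the maximum principle for the resolvent. It encloses $\ell$ times as many eigenvalues of each $Y$. Equality in (3.1) near the circle shows that it also encloses mass of $\nu_k$.

**Lemma 4.2.** *For $1\le j\le L$ there are an open set $G_j$ and positive measures $\sigma_j,\beta_j$ on $\overline G_j$ with the following properties.*

*(a) $G_j=A_j\cup P_j$, where $S_j^{(2\epsilon)}\subseteq A_j\subseteq S_j^{(5\epsilon)}$, and $G_j\setminus A_j\subseteq\Lambda$. The set $\overline G_j$ has finitely many components. The boundary $\partial G_j$ has area zero and lies in $\operatorname{supp}\sigma_j=\overline A_j$.*

*(b) $\sigma_j$ has a smooth density. The function $U^{\sigma_j}-U^{\beta_j}$ vanishes off $\overline G_j$ and has a positive lower bound on each compact subset of $G_j$.*

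*(c) $\beta_j$ is supported in $\Omega\cup S_{j-1}^{(2\epsilon)}$.*

*(d) The eigenvalues of level $j$, together with $O(m_j)$ eigenvalues borrowed from levels $i<j$, can be displaced by at most $8\epsilon$ to points of $\overline G_j$ whose counting measure, divided by $m_j$, tends to $\sigma_j$.*

*Proof.* Take $w,\nu$ from Lemma 4.1 for $V_j$. On each component of $V_{j+1}$, the function $w$ is nonnegative, superharmonic, and zero on an open set. So $w=0$ and $\nu=0$ on $V_{j+1}$.

Let $0\le\psi\le1$ be smooth on $V_j$, zero near $S_{j-1}^{(\epsilon)}$ and one off $S_{j-1}^{(2\epsilon)}$. Extend it by zero. Then

$$\Delta(\psi w)/2\pi=\psi\mu_j-\psi\nu+h,$$

with $h\in L^1$ supported in $S_{j-1}^{(2\epsilon)}$. Put

$$\sigma=\sum_{i\le j}\mu_i+h^+,\qquad\beta_j=\sum_{i<j}\mu_i+(1-\psi)\mu_j+\psi\nu+h^-.$$

Then $U^\sigma-U^{\beta_j}=\psi w$ almost everywhere, and (c) holds.

Let $A_j$ be the open $3\epsilon$-neighborhood of $\operatorname{supp}\sigma$. The set $P_j\setminus S_j^{(\epsilon)}$ is a union of components of $V_1\setminus S_j^{(\epsilon)}$ contained in $\Lambda$. Hence $G_j$ is open and $\partial G_j\subseteq\partial A_j$. The boundary of a union of equal discs has area zero, and each component of $\overline G_j$ contains one of these discs.

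Let $\kappa$ be a smooth radial probability density, positive exactly on $|\zeta|<3\epsilon$. Let $\psi_1\ge0$ be smooth, zero off $P_j$ and near $S_j^{(\epsilon)}$, and one on $P_j\setminus S_j^{(2\epsilon)}$. For small $\theta>0$, put $\sigma_j=\sigma*\kappa+\theta\Delta\psi_1$. This density is positive exactly on $A_j$, and

$$U^{\sigma_j}-U^{\beta_j}=\psi w+(U^{\sigma*\kappa}-U^\sigma)+2\pi\theta\psi_1 .$$

The middle term is lower semicontinuous, positive on $A_j$ and zero elsewhere. This proves (a) and (b).

Since $m_j=o(m_i)$ for $i<j$, borrowed eigenvalues displaced by at most $3\epsilon$ supply $\sigma-\mu_j$. Convolution with $\kappa$ moves mass by at most $3\epsilon$. The flow of $-\theta\nabla\psi_1/(\sigma*\kappa+\tau\theta\Delta\psi_1)$, for $0\le\tau\le1$, carries $\sigma*\kappa$ to $\sigma_j$ and moves points by $O(\theta)$. Discretizing these transports proves (d). QED

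## 5. Eigenvalue Assignment

We shall move each level by a rank-one perturbation of small norm. Three preparations are needed. The first concerns polynomials only and is proved in Appendix A. We drop the subscript from $G_j,\sigma_j,\beta_j,m_j$ when the level is understood.

**Lemma 5.1.** *Let $p$ be monic, with roots in $\overline G$ whose counting measure divided by $m$ tends to $\sigma$. Let $\Xi$ be a set of bounded cardinality. Then there are monic polynomials $p_0,q_0$, of the same degree as $p$, with the following properties.*

*(a) The roots of $q_0$ lie in $\operatorname{supp}\beta$. The roots of $p_0$ are simple, avoid $\Xi$, and can be matched with those of $p$ within $o(1)$.*

*(b) $q_0/p_0\to1$ uniformly outside each neighborhood of $\overline G$.*

*(c) The residue of $q_0/p_0$ at a root $\lambda_i$ of $p_0$ is $O(m\rho_i)$, where $\rho_i$ is the distance from $\lambda_i$ to $\Xi$ and the other roots of $p_0$.*

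*(d) Fix $\rho>0$ and a neighborhood of $\overline G$. Eventually, every continuous $\varphi$ subharmonic on that neighborhood satisfies*

$$\sum_{q_0(\lambda)=0}\varphi(\lambda)\le\sum_{p(\lambda)=0}\varphi^\rho(\lambda).$$

The second preparation supplies orthogonal eigenspaces.

**Lemma 5.2.** *For each $j$, let finitely many points of $S_j$ be given, and fix $C,\rho>0$. After an $o(1)$ change of $Z'$, the matrix $Z$ has, for each given point of $S_j$, a subspace of dimension at least $C\log m_j$ on which it acts as a scalar within $\rho$ of that point. These subspaces are orthogonal to each other and to $F_{r_k}$. Only $o(m_i)$ eigenvalues of level $i$ are involved, and they move by $o(1)$. In particular, $S_j\subseteq\Lambda_e$.*

*Proof.* Near a given point of $S_j$ there are at least $cm_j$ eigenvalues of $Z'$ from some level $i\le j$. Since $m_j\ge t^{-4}$, the pigeonhole principle finds among them a cluster of any prescribed size $O(1/t+\log m_j)$ with diameter $O(t^{3/2})$.

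Place disjoint clusters consecutively after $F_{r_k}$ in a Schur form, in order of decreasing $j$. Make each one larger, by at least $C\log m_j$, than everything before it. By (2.3), an $o(1)$ change makes their diagonal blocks scalar. In each block, take the kernel of its coupling to the preceding blocks. QED

The third preparation is a family of approximate eigenvectors along a contour around $\overline G_j$, whose integral is almost invisible to a given functional.

Choose finitely many $z_a\in D$ so that the open discs $D_a$, with center $z_a$ and radius $6\epsilon$, cover $\Lambda_e^{(5\epsilon)}$.

**Lemma 5.3.** *Fix $j$ and $r$. There is a rational function $b$ with poles in $\operatorname{supp}\beta_j$, with $b(\infty)=0$ and $|b|\ge2$ near $\overline G_j$, such that $\Gamma=\{|b|=1\}$ lies in $S_j^{(6\epsilon)}$ and contains no critical point of $b$.*

*Moreover, for every $\eta>0$ there are a finite-dimensional orthogonal sum $W=W_0\oplus\bigoplus_aW_a$, an operator $T=x|W_0\oplus\bigoplus_aT_a$, a functional $v$, a $T$-invariant subspace $J\subseteq\ker v$, and a continuous $\xi:\Gamma\to W$, with the following properties.*

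*(a) $W_0\subset F$, $\operatorname{spec}(x|W_0)\subset P_j$, $\|T_a-z_a\|\le6\epsilon$, and $\operatorname{spec}T\subset G_j$.*

*(b) $v=v_r$ on $W_0$, and $\|v|W_a\|\le1$ for each $a$.*

*(c) $v(\xi)=1$, $\|(\zeta-T)\xi(\zeta)\|<\eta$ on $\Gamma$, and $\operatorname{dist}\big(\oint_\Gamma\xi\,d\zeta,\,J\big)<\eta$.*

*Proof.* By Lemmas 4.2 and 5.2, the open set $O=G\setminus\Lambda_e^{(5\epsilon)}$ lies in $P_j$ and in the union of the filled components. Together with the $D_a$ it covers $\overline G$. Shrink the discs slightly to $D_a'$, keeping this property. Choose a neighborhood $V\subseteq G^{(\epsilon)}$ of $\overline G$, covered by $O$ and the $D_a'$. Take it so small that $D_a\cap D_{a'}$ meets $G$ whenever $D_a'\cap D_{a'}'$ meets $V$, including when $a=a'$.

To construct $b$, take a smoothly bounded neighborhood $V'\Subset V$ of $\overline G$, each component of which meets $\overline G$. By Lemma 4.2(a),(b), $\sigma$ and $\beta$ give each component of $\overline G$ the same positive mass. So we may choose a point of $\operatorname{supp}\beta$ in each component of $V'$. Put a pole of order $d$ at each chosen point, and $d$ zeros approximating its harmonic measure on $\partial V'$. Delete one zero in total.

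As $d\to\infty$, $d^{-1}$ times the logarithm of the modulus of this quotient of monic polynomials has a positive lower bound on $\overline G$. Off $V$ it is at most $o(1)$. A suitable constant multiple is therefore the required $b$, and $\{|b|\ge1\}\subset V$.

Let $S$ be the backward shift on $\ell^2$, and consider $x\oplus\bigoplus_a(z_a+6\epsilon S)$. Let $v$ be $v_r$ on the first summand and the first coordinate on each of the others. We have the eigenvector fields

$$\xi_0=\chi/v_r(\chi)\ \text{ on }O,\qquad\xi_a(\zeta)=\Big(\big(\tfrac{\zeta-z_a}{6\epsilon}\big)^i\Big)_{i\ge0}\ \text{ on }D_a,$$

on all of which $v=1$.

Let $J_\infty$ be the closed span of the principal part coefficients of $\xi_0$ in $O$, together with the differences of two fields at rational points of $G$ where both are defined. Modulo $J_\infty$, the field $\xi_0$ has no poles. By the identity theorem, the fields also agree modulo $J_\infty$ on the overlaps of the cover of $V$. They thus define a single analytic function on $V$, whose integral over $\Gamma$ vanishes.

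The contour $\Gamma$ misses $O$. Combining the $\xi_a$ by a partition of unity therefore gives a continuous field of eigenvectors on $\Gamma$, with $v=1$, whose integral lies in $J_\infty$.

Finally, let $J$ be spanned by sufficiently many of the differences and complete principal parts. Let $W_0$ and the $W_a$ be spanned by the vectors occurring in them, together with sufficiently many values $\xi_a(z)$, $z\in G\cap D_a$. For each disc that meets $G$, those values span a dense subspace of $\ell^2$. Projecting the field onto $W$ and renormalizing gives $\xi$. QED

*Proof of Proposition 3.2.*

**Step 1: reserving subspaces.** Apply Lemma 5.3 for $j=1,\dots,L$ in turn. At stage $j$, take $r$ so large that $F_r$ contains the spaces $W_0$ already chosen, and then choose $\eta=\eta_j$ small, as specified below. The spaces $W_0$ have disjoint spectra, so they are linearly independent.

Embed each $W_a$ isometrically in $F\cap\ker(z_a-x)$, orthogonally to one another and to all the spaces $W_0$. Eventually all these spaces lie in $F_{r_k}$. Replacing $z_a$ by $T_a$ on each $W_a$ costs at most $6\epsilon$ in total. This produces independent invariant subspaces $W^{(j)}$ carrying the operators $T^{(j)}$.

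By an arbitrarily small further change, give each $T^{(j)}$ distinct eigenvalues in $G_j$, preserving the invariance of $J$ and Lemma 5.3(c). Enlarge $J$ to the span of all eigenvectors annihilated by $v$.

Put $e_j=\lceil4\log_2m_j\rceil$. The equation $b_j^{e_j}=1$ has $O(\log m_j)$ roots, all on $\Gamma_j$. By Lemma 5.2, we can reserve one unit eigenvector for each root, with eigenvalue within $8\epsilon$ of that root. These eigenvectors are orthogonal to each other and to $F_{r_k}$, and have boundedly many distinct eigenvalues. Let $L^{(j)}$ be the span of those reserved for level $j$, and put

$$R_j=\bigoplus_{i\le j}\big(W^{(i)}\oplus L^{(i)}\big),\qquad R_0=\{0\}.$$

**Step 2: displacement.** Only $o(m_i)$ eigenvalues of level $i$ have been reserved. We can therefore perform the displacements of Lemma 4.2(d), for all levels simultaneously, in the quotient by $R_L$. This costs at most $8\epsilon$. A borrowed eigenvalue now belongs to the level that borrowed it.

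**Step 3: moving one level.** We treat $j=L,\dots,1$ in this order. Let $Y$ be the current matrix, and assume inductively that it acts on $R_j$ as in Step 1.

Apply Lemma 5.1 to the eigenvalues of $T=T^{(j)}$ together with those of level $j$ in the quotient by $R_j$. Take for $\Xi$ the set of eigenvalues on $R_{j-1}$. At cost $o(1)$, move the eigenvalues in question to the roots of $p_0$, keeping the eigenvectors of $T$ fixed. On $L^{(j)}$, replace the reserved eigenvalues by the roots of $b^{e_j}=1$.

Write $b=b_1/b_2$ with $b_2$ monic, and set

$$p_1=p_0\,(b_2^{e_j}-b_1^{e_j}),\qquad q_1=q_0\,b_2^{e_j}.$$

Then

$$\frac{q_1}{p_1}=\frac{q_0/p_0}{1-b^{e_j}}=1+\sum_i\frac{c_i}{\zeta-\lambda_i}.$$

At the roots of $p_0$ we have $|b|^{e_j}\ge m^4$, so

$$c_i=O(m^{-3}\rho_i). \tag{5.1}$$

At the roots on $\Gamma$ we have $c_i=-(1+o(1))\,b/(e_jb')$, uniformly. These roots are equally spaced in $\arg b$, so Riemann sums give

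$$\sum_\Gamma|c_i|\le C,\qquad\sum_\Gamma c_i\xi(\lambda_i)\to\frac{\pm1}{2\pi\sqrt{-1}}\oint_\Gamma\xi\,d\zeta. \tag{5.2}$$

Here $C$ depends only on the length of $\Gamma$.

We now choose an eigenvector $y_i$ for every root of $p_1$, and extend $v$ to the whole space. Begin by setting $v=0$ on $R_{j-1}\oplus L^{(j)}$. Since $v_r$ already vanishes on the earlier spaces $W_0$, the norm of $v$ on $R_j$ is bounded independently of $\eta$.

*Roots on $\Gamma$.* Let $f_i\in L^{(j)}$ be the corresponding unit vector. Add to $Yf_i$ the vector $(|c_i|/\eta)^{1/2}(\lambda_i-T)\xi(\lambda_i)$. By (5.2) and Lemma 5.3(c), this costs at most $C\sqrt\eta$ in total. It changes no eigenvalue, and it makes

$$y_i=\xi(\lambda_i)+(\eta/|c_i|)^{1/2}f_i$$

an eigenvector.

*Eigenvalues of $T$.* Use the fixed eigenvectors of $T$. Choose a fixed vector $\sum_Ja_iy_i\in J$, with all $a_i\ne0$, within $\eta$ of the limit in (5.2). On these $y_i$, redefine $v(y_i)=-c_i/a_i$, keeping the values on the other eigenvectors of $T$. By (5.1) this changes $v$ by $o(1)$. In particular, $v(y_i)=1+o(1)$ uniformly for the roots on $\Gamma$. For the eigenvectors of $T$ outside $J$, $v(y_i)$ is a nonzero constant.

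*The remaining roots.* Lift a unit eigenvector of the quotient by $R_j$ to an eigenvector $y_i$. The resolvent of $Y|R_j$ at $\lambda_i$ is $O(1/\rho_i)$, because the spaces $W^{(1)},\dots,W^{(j)}$ have fixed eigenbases, the other reserved diagonal blocks are normal, and $\Gamma$ is at a positive distance from $\overline G$. So $\|y_i\|=O(1/\rho_i)$.

The $O(m)$ quotient eigenvectors span a subspace of $R_j^\perp$ of dimension $O(m)$. Choose $v$ there uniformly at random from the unit ball of the dual, and set it to zero on the rest of $R_j^\perp$. For each $i$, the probability that $|v(y_i)|\le y$ is $O(my^2)$. Hence some choice gives $|v(y_i)|\ge c/m$ for all these $i$.

Now put

$$u=-\sum_Ja_iy_i+\sum_{\text{other }i}\frac{c_i}{v(y_i)}\,y_i .$$

By construction, $v\big((\zeta-Y)^{-1}u\big)=q_1/p_1-1$. Therefore

$$\det(\zeta-Y+uv)=\det(\zeta-Y)\,q_1/p_1 .$$

We estimate $u$. By (5.1), the roots of $p_0$ in the second sum contribute $O(1/m)$. The components in $L^{(j)}$ contribute at most $C\sqrt\eta$. By (5.2), what is left has norm at most $\eta+o(1)$. Thus $\|uv\|\le C\sqrt\eta+o(1)$, with $C$ independent of $\eta$. Choose $\eta_j$ so that the two costs of order $\sqrt\eta$ total less than $\epsilon/L$.

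The matrix $Y-uv$ agrees with $Y$ on $R_{j-1}$. Its new eigenvalues lie in $\Omega\cup S_{j-1}^{(2\epsilon)}$. Those outside $\Omega$ lie in $G_{j-1}$ and number $o(m_{j-1})$. We add them to level $j-1$, which completes the inductive step.

**Step 4: conclusion.** Since $S_0=\emptyset$, all the eigenvalues end within $o(1)$ of $\Omega$, hence of $\Omega_k$. A last displacement puts them in $\Omega_k$. The diagonal changes on the mutually orthogonal spaces $L^{(j)}$ cost at most $8\epsilon$ together. Adding the costs gives $d(X_k,\Omega_k)\le25\epsilon$ eventually, and $\epsilon$ was arbitrary. QED

## 6. Necessary and Sufficient Conditions

We can now state the main result.

**Theorem 6.1.** *For every $\epsilon>0$ there is a $\delta>0$ with the following property. For every $n$, every contraction $X\in\mathbf M^n$ and every nonempty closed $\Omega\subseteq\mathbf C$, either $d(X,\Omega)\le\epsilon$ or $(X,\Omega)$ has a $\delta$-certificate.*

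*Proof.* Otherwise there are counterexamples with $\delta_k\to0$. By Lemma 3.1, they contradict Proposition 3.2. QED

The second half of Lemma 3.1 shows in the same way that weakly coupling many copies of a system is, qualitatively, no more powerful than perturbing one copy.

**Corollary 6.2.** *For every $\epsilon>0$ there is a $\delta>0$ such that, for all contractions $X$, all nonempty closed $\Omega$ and all $\ell$,*

$$d(X\otimes I_\ell,\Omega)\le\delta\quad\Longrightarrow\quad d(X,\Omega)\le\epsilon.$$

The definition of a certificate quantifies over perturbations. That quantifier can be removed. Say that $Z$ *passes the $\epsilon$-test* for $\Omega$ if

$$\sum_i\varphi^\epsilon(\lambda_i(Z))\ge0$$

for every $\varphi$ that is $\epsilon$-admissible for $(Z,\Omega)$. The left side is convex in $\varphi$, and the admissible functions form a convex cone. The test involves only the eigenvalues of $Z$ and the set $\Lambda_\epsilon(Z)$.

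**Theorem 6.3.** *For every $0<\epsilon<1$ there is a $\delta>0$ such that the following hold for all contractions $X$ and all nonempty closed $\Omega$.*

*(a) If some $Z$ with $\|Z-X\|\le\delta$ passes the $\delta$-test, then $d(X,\Omega)\le\epsilon$.*

*(b) If $d(X,\Omega)\le\delta$, then there is a reciprocal integer $t\in[\delta,\epsilon]$ such that every $t$-regularization of $X$ passes the $\epsilon$-test.*

*Proof.* (a) A $2\delta$-certificate $\varphi$ for $X$ would be $\delta$-admissible for $Z$. Displacing the eigenvalues of $Z$ would then give a matrix within $2\delta$ of $X$ with $\sum\varphi(\lambda_i)\ge0$. So there is no such certificate, and Theorem 6.1 applies.

(b) Take counterexamples with $\delta_k\to0$, and choose $t_k$ as in Section 3. Let $Z$ be a $t_k$-regularization that fails the test. Section 4 and Lemma 5.1 apply to $Z$, with the first block of (3.2) absent. Use them with $\epsilon/100$ in place of $\epsilon$.

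We operate on the list of eigenvalues alone. First perform the displacement of Lemma 4.2(d). Then, for $j=L,\dots,1$, replace level $j$ by the roots of $q_0$, passing those outside $\Omega$ to level $j-1$. Finally displace by $o(1)$ into $\Omega_k$.

Eventually $\Lambda_\epsilon(Z)\supseteq\Lambda^{(\epsilon/2)}$, while $\overline G_j\subseteq\Lambda^{(\epsilon/20)}$. So every admissible $\varphi$ has nonnegative sum over the final list. Passing from $\varphi$ to $\varphi^\rho$ preserves subharmonicity, on a set smaller by $\rho$. We may therefore go back through the $L$ replacements using Lemma 5.1(d), with $\rho=\epsilon/(100(L+1))$, and then through the first displacement. This gives $\sum\varphi^\epsilon(\lambda_i(Z))\ge0$, a contradiction. QED

A normal matrix is its own regularization, and its pseudospectrum is a union of discs about its eigenvalues. In this case the criterion depends on the eigenvalues alone.

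**Corollary 6.4.** *Normal contractions $X_k$ satisfy $d(X_k,\Omega)\to0$ if and only if, for each $\epsilon>0$, all but finitely many of them pass the $\epsilon$-test.*

Taking $\Omega=\{0\}$ in these results characterizes the bounded sequences of matrices whose distance to the nilpotents tends to zero.

## 7. The Spectral Abscissa

Consider the nonconvex problem

$$\alpha_\epsilon(X)=\min_{\|E\|\le\epsilon}\alpha(X+E),$$

and the dual quantity

$$\gamma_\delta(X)=\sup\{a:\ (X,\{\operatorname{Re}\zeta\le a\})\text{ has a }\delta\text{-certificate}\}.$$

**Theorem 7.1.** *With $\delta=\delta(\epsilon)$ as in Theorem 6.1, every contraction satisfies*

$$\alpha_\epsilon(X)\le\gamma_\delta(X)\le\alpha_\delta(X).$$

*Proof.* The second inequality follows from the definition of a certificate. For the first, apply Theorem 6.1 to each half-plane with $a<\alpha_\epsilon(X)$. QED

The choice $\varphi=\operatorname{Re}\zeta-a$ gives the trace bound. More generally, if $\varphi=\operatorname{Re}h$ with $h$ analytic near the spectrum, the gradient of $\sum\varphi(\lambda_i(X))$ is $h'(X)^*$. This is a polynomial in $X^*$, which is the form found in [BO01] for regular subgradients.

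We return to the example of Section 1, now without normality.

**Corollary 7.2.** *Let $\mathcal E$ be a closed solid ellipse with foci $\pm c$, $c\ge0$. Let $X_n\in\mathbf M^n$ be contractions whose eigenvalues lie within $o(1)$ of $\mathcal E$ and become uniformly distributed on it. Then $d(X_n,[-c,c])\to0$. On the other hand, $\liminf\alpha(X_n+E_n)\ge c$ whenever $\|E_n\|\to0$.*

*Proof.* Let $\mu$ be normalized area on $\mathcal E$. Let $\nu$ be the semicircle law on $[-c,c]$, or the point mass at zero if $c=0$. It is classical that $w=U^\mu-U^\nu$ vanishes off $\mathcal E$.

We claim that $w\ge0$. For $c=0$ this is the mean value inequality. For $c>0$, the vertical derivative of $w$ is harmonic in the upper half of $\mathcal E$, zero on the elliptic arc, and nonpositive on the axis. Hence it is nonpositive, and the claim follows by symmetry. Thus $\int\varphi\,d\mu\ge\int\varphi\,d\nu$ for every $\varphi$ subharmonic near $\mathcal E$.

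Fix $\delta>0$. Since $\mathcal E$ is connected and there are no outliers, Hall's theorem shows that for large $n$ the eigenvalue distribution can be transported to $\mu$ through distances at most $\delta$. Also $\mathcal E\subseteq\Lambda_\delta(X_n)$. For $\delta$-admissible $\varphi$, it follows that

$$\sum_i\varphi^\delta(\lambda_i(X_n))\ge n\int\varphi\,d\mu\ge n\int\varphi\,d\nu\ge0 .$$

Theorem 6.3(a) gives the first assertion.

For the second, any limiting eigenvalue distribution of $X_n+E_n$ has the same moments $\int\zeta^j$ as $\nu$. Its Cauchy transform therefore agrees with that of $\nu$ near infinity. The latter is singular at $c$, so the distribution cannot be supported in $\{\operatorname{Re}\zeta\le a\}$ with $a<c$. QED

In particular, a bounded sequence of matrices that obeys the circular law without outliers is within $o(1)$ of the nilpotents in operator norm.

Two questions remain. Our proof gives no estimate for $\delta(\epsilon)$. It also uses unrestricted complex perturbations, so it does not cover real perturbations or the additional linear constraints of a general semistable program.

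## Appendix A. Proof of Lemma 5.1

Write $K=\overline G$. The measures $\sigma$ and $\beta$ give equal positive mass to each component of $K$. Choose $q_0$ with roots in $\operatorname{supp}\beta$, with limiting distribution $\beta$, and with exactly as many roots as $p$ in each component. Then $h=\log(q_0/p)$ has a single-valued branch off $K$, vanishing at infinity. By Lemma 4.2(b), the branches can be chosen so that $h=o(m)$ locally uniformly.

*Correcting the quotient outside $K$.* Fix $\rho>0$, and let $\gamma$ bound a polygonal neighborhood of $K$ inside $K^{(\rho)}$. Divide $\gamma$ into finitely many pieces, each within $2\rho$ of a point $w_a\in\partial G$, with the $w_a$ distinct.

Choose integers $d\to\infty$ with $d=o(m)$ and $\max_\gamma|h|=o(d)$. Since $w_a\in\operatorname{supp}\sigma$, we can move $d$ roots of $p$ to each $w_a$ through distances $o(1)$. This keeps $h=o(d)$ on $\gamma$.

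Splitting the Cauchy integral gives $h=\sum_ah_a$ outside the polygonal neighborhood. Here $h_a$ is analytic for $|\zeta-w_a|>2\rho$, vanishes at infinity, and is $o(d)$ for $|\zeta-w_a|\ge3\rho$.

Replace the factor $(\zeta-w_a)^d$ of $p$ by the polynomial part of $(\zeta-w_a)^de^{h_a}$. For $|\zeta-w_a|\ge4\rho$, the discarded part is $O\big((3\rho)^de^{o(d)}\big)$. So the ratio of the polynomial part to the whole tends uniformly to one there, and the new roots lie within $4\rho$ of $w_a$.

Letting $\rho\to0$ slowly, we obtain a monic $\hat p$ whose roots match those of $p$ within $o(1)$, and for which $\hat p/q_0\to1$ uniformly outside each neighborhood of $K$. An arbitrarily small change makes $\hat p$ and $q_0$ coprime.

*A pencil with nearby roots.* For $|\tau|=1$, put $p_\tau=q_0+\tau(\hat p-q_0)$. Property (b) holds for $p_\tau$, uniformly in $\tau$. On $G$, Lemma 4.2(b) gives $q_0/\hat p\to0$ in measure. Since $\partial G$ has area zero, $m^{-1}\log|p_\tau|\to U^\sigma$ locally in measure. So the roots of $p_\tau$ have limiting distribution $\sigma$, for any choice of $\tau=\tau_k$.

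We claim that they match those of $\hat p$ within $o(1)$. Fix a grid of mesh $\rho$, and let $Q$ be a union of closed grid squares in a fixed bounded region containing all the roots. Write $Q_y$ for its closed $y$-neighborhood in the maximum norm. By Hall's theorem, it suffices to show that eventually $p_\tau$ has at least as many roots in $Q_\rho$ as $\hat p$ has in $Q$.

If $(\operatorname{int}Q_\rho)\setminus Q$ has positive $\sigma$-measure, this follows from weak convergence. Otherwise this open collar misses $\partial G$, and each of its compact subsets contains only $o(m)$ roots of $\hat p$. Average over $y\in[\rho/3,2\rho/3]$ the logarithms of the distances from those roots to $\partial Q_y$. This shows that, for some such $y$,

$$m^{-1}\log|\hat p|\ge U^\sigma-o(1)\quad\text{on }\partial Q_y.$$

On the components of $\partial Q_y$ inside $G$, Hartogs' lemma then gives $q_0/\hat p\to0$ uniformly, so $p_\tau/\hat p$ is close to $\tau$. On the other components it is close to one. By the argument principle, $p_\tau$ and $\hat p$ have equally many roots in $Q_y$. This proves the claim, uniformly in $\tau$.

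*Choosing $\tau$.* The roots of $p_\tau$ solve $f=\tau$, where $f=-q_0/(\hat p-q_0)$. At a simple root $\lambda_i$, the residue of $q_0/p_\tau$ is $\tau/f'(\lambda_i)$.

The function $f$ has $O(m)$ critical values, and $f(\infty)=\infty$. Choose $\tau$ on the unit circle at distance at least $c/m$ from the critical values and from $f(\Xi)$, and let $p_0$ be this $p_\tau$. Each inverse branch of $f$ is univalent on the disc of radius $c/m$ about $\tau$. Its image contains no point of $\Xi$ and only one root of $p_0$. Koebe's quarter theorem gives

$$\rho_i\ge\frac{c}{4m\,|f'(\lambda_i)|}.$$

This proves (a), (b) and (c).

Finally, by Jensen's formula, the average of $\log|p_\tau/q_0|$ over $\tau$ equals $\log^+|\hat p/q_0-1|$. This function is nonnegative, and eventually has compact support in the given neighborhood of $K$. Pairing it with $\Delta\varphi\ge0$ shows that the sum of $\varphi$ over the roots of $q_0$ is at most its average sum over the roots of $p_\tau$. The uniform matching now gives (d). QED
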